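# On Modal Logics of Exact Full Products of Neighborhood Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full product of two neighborhood frames has a horizontal modality $\Box_1$, a vertical modality $\Box_2$ and a product modality $\Box$. It always validates $(\mathsf{mix})=\Box p\to\Box_1\Box_2p\land\Box_2\Box_1p$. We call it *exact* if it also validates the converse, and we ask whether exactness forces any interaction between $\Box_1$ and $\Box_2$.

For $L\in\{\mathsf D,\mathsf T\}$ it does not. The logic of exact products of $L$-frames is the fusion $L\otimes L$ with $\Box$ added by definition, and frames of size $\aleph_1$ suffice. For countable frames the answer is independent of ZFC. If near coherence of P-filters (NCPF) fails, their logic is the same. If NCPF holds, it is the intersection of two logics with one-sided commutation and is not finitely axiomatizable. With four or more countable factors, the logic is decidable under CH and undecidable under NCPF.

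For the logic of functional frames, we obtain independence without any bound on size. We also show that the two-agent logic of common knowledge over $\mathsf{S4}$ is the logic of the full topological products in which every separately open set is open.

## 1 Introduction

In neighborhood semantics for normal modal logics, a frame $(X,\tau)$ attaches a filter $\tau(x)$ to each point $x$, and $\Box$ is read as "for $\tau(x)$-almost all points". Kripke frames are the case of principal filters, and topological spaces are the frames for $\mathsf{S4}$. Two quantifiers of this kind need not commute, so products of neighborhood frames behave differently from products of Kripke frames. We are mainly concerned with
$$\mathsf D=\mathsf K+\Box p\to\Diamond p\qquad\text{and}\qquad \mathsf T=\mathsf K+\Box p\to p .$$

**Full products.** In a product of two frames, $\Box_1$ moves the first coordinate and $\Box_2$ the second [3, 18]. The full product adds an operator $\Box$, where $\Box p$ says that $p$ holds on a rectangle whose sides are neighborhoods [1, 3]. Kripke products validate
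$$(\mathsf{lcom})=\Box_1\Box_2p\to\Box_2\Box_1p,\quad(\mathsf{rcom})=\Box_2\Box_1p\to\Box_1\Box_2p,\quad(\mathsf{chr})=\Diamond_1\Box_2p\to\Box_2\Diamond_1p .$$
We write $(\mathsf{com})$ for the conjunction of the first two.

**Logics of products.** The topological square of $\mathsf{S4}$ is the fusion $\mathsf{S4}\otimes\mathsf{S4}$ [3]. Kudinov proved the analogous statement for neighborhood products of $\mathsf D$, $\mathsf T$ and other serial Horn logics [16, 17]. Extra axioms appear for $\mathsf{S4}$ with $\mathsf{S5}$ [15] and for the square of $\mathsf{S4.1}$ [14]. Aghamov, Kudinov, Nguyen and Piribauer [1] showed that, for $L\in\{\mathsf D,\mathsf T\}$, the logic of all full products of $L$-frames is $L\otimes L\otimes L+(\mathsf{mix})$.

**The converse of $(\mathsf{mix})$.** As noted in [1], the third modality is redundant on Kripke products. Indeed, these validate
$$(\mathsf{cmix})=\Box_1\Box_2p\land\Box_2\Box_1p\to\Box p .$$
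Passing to neighborhood frames thus loses two things at once: the interaction axioms and the definability of $\Box$. Call a full product *exact* if it validates $(\mathsf{cmix})$. Our question is whether exactness can be restored without restoring any interaction axiom.

The countermodels of [1] are squares, and squares cannot be used for this.

**Example 1.1.** Suppose the full square of $(X,\tau)$ is exact. Fix $x_0$ and put $K=\bigcap\tau(x_0)$. Let $p$ hold at $(x,y)$ iff $x\ne y$ or $x\in K$. Every horizontal and every vertical section of this set belongs to $\tau(x_0)$. By $(\mathsf{cmix})$ at $(x_0,x_0)$, it contains some $A\times B$ with $A,B\in\tau(x_0)$. Then $A\cap B\subseteq K$, so $K\in\tau(x_0)$. Hence $(X,\tau)$ is a Kripke frame.

**Products of filters.** Exactness compares the Cartesian product of two filters with their two iterated products. Related comparisons for ultrafilters are studied in [7, 10]. The closest earlier work is by Banakh, Maslyuchenko and Mykhaylyuk [2], who showed that the principle NCPF (see Section 2) governs the existence of discontinuous separately continuous functions. We owe to them the idea that non-coherent P-filters turn separate properties into joint ones. Blass [6] used club filters in modal completeness proofs, and found a dependence on set theory, in the setting of provability logic.

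**Contributions.** Let $L\times_eL$ be the logic of all exact full products of two $L$-frames. Let $L\times_e^\omega L$ be the logic of those with countable factors. Put
$$\mathsf E(L)=L\otimes L\otimes\mathsf K+(\mathsf{mix})+(\mathsf{cmix}),$$
$$\mathsf E_l(L)=\mathsf E(L)+(\mathsf{lcom})+(\mathsf{chr}),\qquad \mathsf E_r(L)=\mathsf E(L)+(\mathsf{rcom})+(\mathsf{chr}).$$
Thus $\mathsf E(L)$ is the fusion $L\otimes L$ together with a definition of $\Box$.

**Theorem 1.2 (Main result).** *Let $L\in\{\mathsf D,\mathsf T\}$.*

1. *$L\times_eL=\mathsf E(L)$, and frames of cardinality $\aleph_1$ suffice.*
2. *If NCPF fails, then $L\times_e^\omega L=\mathsf E(L)$.*
3. *If NCPF holds, then $L\times^\omega_eL=\mathsf E_l(L)\cap\mathsf E_r(L)$, and this logic is not finitely axiomatizable.*

Part 1 strengthens the completeness theorem of [16] for the squares of $\mathsf D$ and $\mathsf T$, since it uses exact products only. Parts 2 and 3 determine the logic of countable exact products in every model of set theory. Both cases occur if ZFC is consistent, which we assume in all independence statements.

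Section 5 gives three further results.

- For exact products of $d\geq4$ countable $\mathsf D$-frames, or $\mathsf T$-frames, the decidability of the logic is independent of ZFC (Theorem 5.2).
- For $\mathsf{DAlt}=\mathsf D+\Diamond p\to\Box p$, ZFC does not decide whether all exact products, of any size, validate $(\mathsf{com})$ (Theorem 5.3).
- For $\mathsf{S4}$ the analogue of part 1 fails. With an induction axiom in place of $(\mathsf{cmix})$, we obtain exactly the logic of common knowledge (Theorem 5.5).

## 2 Preliminaries

We work in ZFC and use standard facts about modal logic [5, 9] and stationary sets [13].

**Filters.** All our frames validate $\mathsf D$, so all filters are taken to be proper. We write $\forall^{\mathcal F}x\,\Phi(x)$ for $\{x\mid\Phi(x)\}\in\mathcal F$. A filter is *principal* if it has a least member. A frame all of whose filters are principal is identified with a Kripke frame. The *image* of $\mathcal F$ under a map $h$ is $\{A\mid h^{-1}[A]\in\mathcal F\}$.

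**Near coherence.** A filter on $\omega$ is *free* if it contains all cofinite sets. A free filter $\mathcal F$ is a *P-filter* if for all $A_0,A_1,\ldots\in\mathcal F$ there is $A\in\mathcal F$ with every $A\setminus A_m$ finite. Free filters $\mathcal F,\mathcal G$ are *nearly coherent* if some finite-to-one $h\colon\omega\to\omega$ satisfies $h[A]\cap h[B]\neq\emptyset$ for all $A\in\mathcal F$ and $B\in\mathcal G$.

NCPF states that any two P-filters are nearly coherent. It is consistent with ZFC, since consistently any two free filters are nearly coherent [8]. The following well-known fact shows that it fails under CH.

**Lemma 2.1.** *Under CH, for each finite $d$ there are $d$ ultrafilters on $\omega$ that are P-filters and of which no two are nearly coherent.*

*Proof.* List as $(h_\xi,Z_\xi)_{\xi<\omega_1}$ all pairs of a finite-to-one map and a subset of $\omega$. For $1\le i\le d$ we choose infinite sets $A^i_\xi$, decreasing in $\xi$ modulo finite sets.

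At stage $\xi$, take for each $i$ an infinite set almost contained in the countably many earlier $A^i_\eta$. Shrink it to lie inside $Z_\xi$ or its complement. Then pick elements from these $d$ sets in rotation, each with a new $h_\xi$-value. This gives sets $A^i_\xi$ with pairwise disjoint $h_\xi$-images. The filters $\{A\mid A^i_\xi\setminus A\text{ is finite for some }\xi\}$ are as required. ∎

**Full products.** The full product of frames $(X_i,\tau_i)$, $1\le i\le d$, has domain $X_1\times\dots\times X_d$. At a point $\vec x$:

- $\Box_i\varphi$ holds iff, for $\tau_i(x_i)$-almost all $y$, the formula $\varphi$ holds at $\vec x$ with $x_i$ replaced by $y$;
- $\Box\varphi$ holds iff $\varphi$ holds throughout some $A_1\times\dots\times A_d$ with $A_i\in\tau_i(x_i)$.

The product is *exact* if it validates
$$(\mathsf{def}_d)=\Box p\leftrightarrow\bigwedge_{\pi}\Box_{\pi(1)}\cdots\Box_{\pi(d)}p,$$
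where $\pi$ ranges over the permutations of $\{1,\dots,d\}$. The implication from left to right always holds.

Let $\varphi^\flat$ be the result of eliminating $\Box$ from $\varphi$ by $(\mathsf{def}_d)$. Then $\varphi\leftrightarrow\varphi^\flat$ belongs to every normal logic containing $(\mathsf{def}_d)$.

**Bounded morphisms.** Let $f$ map a frame with neighborhood functions $\sigma_i$ to a Kripke frame with relations $R_i$. It is a *bounded morphism* if, for all $z$ and $i$:

- (forth) $f^{-1}[R_i(f(z))]\in\sigma_i(z)$;
- (back) $R_i(f(z))\subseteq f[U]$ for every $U\in\sigma_i(z)$.

In that case, any formula in these modalities that is refutable at $f(z)$ is refutable at $z$.

## 3 Lower bounds on logics of exact products

We first express exactness in terms of filters.

**Definition 3.1.** Let $\mathcal F_i$ be a filter on $X_i$ for $1\le i\le d$. A set $P\subseteq\prod_iX_i$ is *large* if
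$$\forall^{\mathcal F_{\pi(1)}}x_{\pi(1)}\cdots\forall^{\mathcal F_{\pi(d)}}x_{\pi(d)}\ \ \vec x\in P$$
for every permutation $\pi$. The tuple $(\mathcal F_1,\dots,\mathcal F_d)$ is *exact* if every large set contains a box $\prod_i A_i$ with $A_i\in\mathcal F_i$.

By the truth definition, a full product is exact iff all tuples $(\tau_1(x_1),\dots,\tau_d(x_d))$ are exact.

**Lemma 3.2.**

1. *Tuples of principal filters are exact, and so are pairs with a principal member.*
2. *Exactness is preserved by taking images of the filters.*
3. *If two exact tuples differ in only one place, where they have $\mathcal F$ and $\mathcal F'$, then the tuple with $\mathcal F\cap\mathcal F'$ in that place is exact.*
4. *Subtuples of exact tuples are exact.*

*Proof.* (1) The first claim is immediate. If $\mathcal G$ has least member $B$ and $P$ is large for $(\mathcal F,\mathcal G)$, then $A=\{x\mid\{x\}\times B\subseteq P\}\in\mathcal F$ and $A\times B\subseteq P$.

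(2) The preimage of a large set is large, so it contains a box. Take the image of that box.

(3) A set that is large for the new tuple is large for both old ones, so it contains two boxes. Take the union of their sides in the distinguished place and the intersections elsewhere.

(4) The cylinder over a large set is large. A box inside it has nonempty sides, so it projects to a box inside the given set. ∎

**Lemma 3.3.** *A pair of filters $\mathcal F$ on $X$ and $\mathcal G$ on $Y$ is exact iff for all families $(A_y)_{y\in Y}$ in $\mathcal F$ and $(B_x)_{x\in X}$ in $\mathcal G$ there are $A\in\mathcal F$ and $B\in\mathcal G$ such that*
$$x\in A_y\ \text{ or }\ y\in B_x\qquad\text{for all }x\in A,\ y\in B.\tag{$*$}$$

*Proof.* The set $\{(x,y)\mid x\in A_y\text{ or }y\in B_x\}$ is large, which gives one direction.

Conversely, let $P$ be large. Let $A'\in\mathcal F$ be the set of those $x$ whose section $\{y\mid(x,y)\in P\}$ is in $\mathcal G$. Take $B_x$ to be this section if $x\in A'$, and $Y$ otherwise. Define $B'$ and $A_y$ symmetrically. If $A,B$ satisfy $(*)$, then $(A\cap A')\times(B\cap B')\subseteq P$. ∎

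For stationary $S\subseteq\omega_1$, let $\mathcal C_S$ be the filter generated by $S$ and the closed unbounded (club) sets.

**Lemma 3.4.** *If $S,S'\subseteq\omega_1$ are disjoint and stationary, then $(\mathcal C_S,\mathcal C_{S'})$ is exact.*

*Proof.* Given families as in Lemma 3.3, choose clubs $C_\delta$ with $C_\delta\cap S\subseteq A_\delta$ and $C_\delta\cap S'\subseteq B_\delta$. The diagonal intersection $C=\{\gamma\mid\gamma\in C_\delta\text{ for all }\delta<\gamma\}$ is a club.

Let $\alpha\in C\cap S$ and $\beta\in C\cap S'$. Then $\alpha\neq\beta$. If $\beta<\alpha$, then $\alpha\in A_\beta$. If $\alpha<\beta$, then $\beta\in B_\alpha$. ∎

The next lemma is the counterpart, for exactness, of the analysis of separate continuity in [2].

**Lemma 3.5.** *A pair $(\mathcal F,\mathcal G)$ of free filters on $\omega$ is exact iff both are P-filters and they are not nearly coherent.*

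*Proof.* Suppose the pair is exact. For finite-to-one $h$, apply $(*)$ to the cofinite sets $A_m=B_m=\{n\mid h(n)\ne h(m)\}$. This gives $h[A]\cap h[B]=\emptyset$, so the filters are not nearly coherent.

Next let $B_0\supseteq B_1\supseteq\cdots$ be in $\mathcal G$, and put $A_n=\{m\mid m>n\}$. By $(*)$, if $m\in A$, $n\in B$ and $n\ge m$, then $n\in B_m$. Since $A$ is infinite, every $B\setminus B_m$ is finite. So $\mathcal G$ is a P-filter, and by symmetry so is $\mathcal F$.

For the converse, let families $(A_m)$ and $(B_m)$ be given. Choose $A'\in\mathcal F$ and $B'\in\mathcal G$ with all $A'\setminus A_m$ and $B'\setminus B_m$ finite. Choose $0=l_0<l_1<\cdots$ so that, for $m<l_r$, both of these finite sets lie below $l_{r+1}$.

Let $r(m)$ be the $r$ with $l_r\le m<l_{r+1}$. The maps $h_0(m)=\lfloor r(m)/2\rfloor$ and $h_1(m)=\lfloor (r(m)+1)/2\rfloor$ are finite-to-one. Hence there are $A\subseteq A'$ in $\mathcal F$ and $B\subseteq B'$ in $\mathcal G$ whose images are disjoint under both maps.

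For $m\in A$ and $n\in B$ it follows that $|r(m)-r(n)|\geq2$. If $r(n)\ge r(m)+2$, then $n\in B_m$ by the choice of the $l_r$. In the other case $m\in A_n$. ∎

**Proposition 3.6.** *Under NCPF, an exact product of countable $\mathsf D$-frames has at most one factor that is not a Kripke frame.*

*Proof.* Otherwise Lemma 3.2(4) yields an exact pair of non-principal filters $\mathcal F,\mathcal G$ on countable sets $X,Y$. These sets are necessarily infinite.

Let $K=\bigcap\mathcal F$ and $\mathcal F'=\{A\mid A\cup K\in\mathcal F\}$. This is a proper filter because $K\notin\mathcal F$, and it contains $X\setminus\{x\}$ for every $x$. The pair $(\mathcal F',\mathcal G)$ is exact: given sets $A_y\in\mathcal F'$, apply $(*)$ to the sets $A_y\cup K$ and replace the resulting $A$ by $A\setminus K$.

Treating $\mathcal G$ in the same way, we obtain an exact pair of free filters on two copies of $\omega$. By Lemma 3.5, this contradicts NCPF. ∎

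**Proposition 3.7.** *Let $L\supseteq\mathsf D$. Then $L\times_eL\supseteq\mathsf E(L)$. Under NCPF, also $L\times_e^\omega L\supseteq\mathsf E_l(L)\cap\mathsf E_r(L)$.*

*Proof.* With respect to $\Box_i$, a product is a disjoint union of copies of its $i$-th factor. Together with exactness, this gives the first inclusion.

Suppose the second factor is a Kripke frame. Then $\Box_2$ is an ordinary universal quantifier over a set $B$, and $\Box_1$ and $\Diamond_1$ are monotone quantifiers in the other coordinate. For any monotone quantifier $Q$, the statement $Qx\,\forall y\in B\ \Phi$ implies $\forall y\in B\ Qx\,\Phi$. This gives $(\mathsf{lcom})$ and $(\mathsf{chr})$, so $\mathsf E_l(L)$ is valid.

If the first factor is a Kripke frame, then $\mathsf E_r(L)$ is valid by symmetry, since $(\mathsf{chr})$ is equivalent to its mirror image by contraposition. Proposition 3.6 now gives the second inclusion. ∎

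## 4 Upper bounds on the logics $L\times_eL$ and $L\times_e^\omega L$

Throughout this section, $L\in\{\mathsf D,\mathsf T\}$. We recall completeness of the fusion for trees (4.1), build frames from an exact pair of filters (4.2), and map their product to the trees (4.3). This follows the plan of [1, 3, 16], with frames chosen to preserve exactness. Sections 4.4 and 4.5 treat the case of NCPF.

### 4.1 Completeness of the fusion with respect to finitely branching trees

For $k\ge1$, let $T^{\mathsf D}_{d,k}$ consist of the finite words over $\{1,\dots,d\}\times k$, with $w\,R_i\,w\cdot(i,j)$ for $j<k$. Let $T^{\mathsf T}_{d,k}$ be its reflexive closure.

**Lemma 4.1.** *Every formula outside the $d$-fold fusion of $L$ is refutable at the root of some $T^L_{d,k}$.*

*Proof.* By the finite model property of the fusion, the formula is refutable at a point $w_0$ of a frame with $k$ points, for some $k$, whose relations are serial (reflexive if $L=\mathsf T$). Put $h(\varepsilon)=w_0$. Let $h(w\cdot(i,j))$, $j<k$, list the $R_i$-successors of $h(w)$, with repetitions if needed. Then $h$ is a bounded morphism. ∎

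### 4.2 Neighborhood frames based on increasing sequences of ordinals

Let $\kappa\in\{\omega,\omega_1\}$. Call a filter on $\kappa$ *suitable* if it contains all final segments and is closed under intersections of fewer than $\kappa$ sets. Free filters on $\omega$ and the filters $\mathcal C_S$ are suitable.

Let $X_k$ be the set of sequences $(\alpha_1,j_1)\cdots(\alpha_m,j_m)$ with $m\geq 0$, $\alpha_1<\dots<\alpha_m<\kappa$ and all $j_r<k$. It has cardinality $\kappa$. For suitable $\mathcal F$, define the frame $\mathcal X^{\mathsf D}_k(\mathcal F)$ on $X_k$ by
$$U\in\tau(s)\quad\text{iff}\quad\forall j<k\ \ \forall^{\mathcal F}\alpha\ \ s\cdot(\alpha,j)\in U .$$
For $\mathcal X^{\mathsf T}_k(\mathcal F)$, we also require $s\in U$. Clearly $\mathcal X^L_k(\mathcal F)$ validates $L$.

**Lemma 4.2.** *If $(\mathcal F_1,\dots,\mathcal F_d)$ is an exact tuple of suitable filters on $\kappa$, then the full product of the frames $\mathcal X^L_k(\mathcal F_i)$ is exact.*

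*Proof.* Each neighborhood filter of $\mathcal X_k^L(\mathcal F_i)$ is a finite intersection of images of $\mathcal F_i$. The maps are $\alpha\mapsto s\cdot(\alpha,j)$, defined arbitrarily when $\alpha$ is too small, and for $\mathsf T$ also the constant map with value $s$. Apply Lemma 3.2(2), and then Lemma 3.2(3) one coordinate at a time. ∎

### 4.3 A bounded morphism from the product to the tree

Given $\vec s\in X_k^d$, form a triple $(\alpha,i,j)$ for each letter $(\alpha,j)$ of each $s_i$. Sort these triples lexicographically and delete their first entries. Call the resulting word $g(\vec s)$.

**Lemma 4.3.** *For suitable filters $\mathcal F_1,\dots,\mathcal F_d$ on $\kappa$, the map $g$ is a bounded morphism, with respect to $\Box_1,\dots,\Box_d$, from the product of the frames $\mathcal X^L_k(\mathcal F_i)$ to $T^L_{d,k}$.*

*Proof.* Fix $\vec s$ and $i$. Let $H\in\mathcal F_i$ be the set of ordinals above all those occurring in $\vec s$. For $\alpha\in H$ and $j<k$,
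$$g(s_1,\dots,s_i\cdot(\alpha,j),\dots,s_d)=g(\vec s)\cdot(i,j).$$
This gives the forth condition. It also gives the back condition, because for each $j$ every neighborhood of $s_i$ contains some $s_i\cdot(\alpha,j)$ with $\alpha\in H$. For $\mathsf T$, the point $\vec s$ itself accounts for the loop at $g(\vec s)$. ∎

*Proof of Theorem 1.2, parts 1 and 2.* Soundness is Proposition 3.7. For completeness, take an exact pair $(\mathcal F,\mathcal G)$ of suitable filters on $\kappa$. For $\kappa=\omega_1$, one exists by Lemma 3.4, since $\omega_1$ has infinitely many pairwise disjoint stationary subsets. For $\kappa=\omega$, one exists by Lemma 3.5 if NCPF fails.

Let $\varphi\notin\mathsf E(L)$. Then $\varphi^\flat\notin L\otimes L$. By Lemmas 4.1 and 4.3, for some $k$ the formula $\varphi^\flat$ is refutable at $(\varepsilon,\varepsilon)$ in the product of $\mathcal X^L_k(\mathcal F)$ and $\mathcal X^L_k(\mathcal G)$. This product is exact by Lemma 4.2, so it refutes $\varphi$ too. ∎

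### 4.4 Products with one Kripke factor

The axioms $(\mathsf{lcom})$ and $(\mathsf{chr})$ are those of expanding products [9], and Kremer [15] obtained them for the topological product of $\mathsf{S4}$ and $\mathsf{S5}$. We believe that Kudinov has also announced results on neighborhood–Kripke products. We claim no novelty for the next proposition, but prove it in the form we need.

**Proposition 4.4.** *Every $\varphi\notin\mathsf E_l(L)$ is refutable in an exact product of two countable $L$-frames. The same holds for $\mathsf E_r(L)$.*

*Proof.* By symmetry we consider only $\mathsf E_l(L)$. We have $\varphi^\flat\notin L\otimes L+(\mathsf{lcom})+(\mathsf{chr})$. By the Sahlqvist and Löwenheim–Skolem theorems, $\varphi^\flat$ is refutable at a point $w_0$ of a countable $L\otimes L$-frame $(W,R_1,R_2)$ satisfying:

- (LC) if $u\,R_2\,u'\,R_1\,v'$, then $u\,R_1\,v\,R_2\,v'$ for some $v$;
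- (CR) if $u\,R_1\,v$ and $u\,R_2\,u'$, then $v\,R_2\,v'$ and $u'\,R_1\,v'$ for some $v'$.

Both factors will have as domain the set $\omega^*$ of finite sequences of natural numbers. In $\mathcal X$, a neighborhood of $s$ is a set containing $s\cdot m$ for all but finitely many $m$. The frame $\mathcal Y$ is the Kripke tree in which $t$ sees all $t\cdot m$. For $\mathsf T$, we make both frames reflexive. Their product is exact by Lemma 3.2(1).

Call $c\colon\omega^*\to W$ a *column* if $\{c(t\cdot m)\mid m\in\omega\}=R_2(c(t))$ for all $t$. Let $Z\subseteq\omega^*$ be finite, nonempty and closed under prefixes. Every map $Z\to W$ that sends tree edges to $R_2$-edges extends to a column. Indeed, by recursion on the length of $t$, we can map the infinitely many children of $t$ outside $Z$ onto the countable nonempty set $R_2(c(t))$.

We define columns $c_s$ by recursion on $s\in\omega^*$, starting with a column such that $c_\varepsilon(\varepsilon)=w_0$. Given $c_s$, list as $(t_m,v_m)_{m\in\omega}$ all pairs $(t,v)$ with $c_s(t)\,R_1\,v$, each infinitely often. Let $Z_m$ be the set of prefixes of $t_0,\dots,t_m$. By seriality, the sets $Z_m$ increase to $\omega^*$.

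For each $m$ we construct $e\colon Z_m\to W$ that sends tree edges to $R_2$-edges and satisfies
$$e(t_m)=v_m,\qquad c_s(t)\,R_1\,e(t)\quad\text{for all }t\in Z_m .$$
Start at $t_m$ and move toward the root. If $t$ is the parent of $t'$ and $e(t')$ is defined, apply (LC) to $c_s(t)\,R_2\,c_s(t')\,R_1\,e(t')$ to get $e(t)$. Then treat the remaining nodes $t'$ in order of length. If $t$ is the parent of $t'$, apply (CR) to $c_s(t)\,R_1\,e(t)$ and $c_s(t)\,R_2\,c_s(t')$ to get $e(t')$. Let $c_{s\cdot m}$ be a column extending $e$.

Put $f(s,t)=c_s(t)$. The conditions for a bounded morphism hold for $\Box_2$ by the definition of a column. For $\Box_1$, the forth condition holds because $t\in Z_m$ for almost all $m$. The back condition holds because each $R_1$-successor of $f(s,t)$ equals $f(s\cdot m,t)$ for infinitely many $m$. For $\mathsf T$, the added loops are matched by the reflexivity of $R_1$ and $R_2$.

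Hence $\varphi^\flat$, and with it $\varphi$, is refutable at $(\varepsilon,\varepsilon)$. ∎

### 4.5 Failure of finite axiomatizability

**Proposition 4.5.** *The logic $\Lambda=\mathsf E_l(L)\cap\mathsf E_r(L)$ is not finitely axiomatizable.*

*Proof.* For $m\geq2$, let $P_m$ be the frame
$$0\xrightarrow{\,R_2\,}1\xrightarrow{\,R_1\,}2\xrightarrow{\,R_1\,}\cdots\xrightarrow{\,R_1\,}m\xrightarrow{\,R_2\,}m+1,$$
with loops for both relations at all points. In $P_m$ and in each of its subframes, interpret $\Box$ by $R_1\circ R_2\cup R_2\circ R_1$. All these frames validate $\mathsf E(L)$. They validate $(\mathsf{chr})$ too, since no point has proper successors of both kinds.

Without the point $0$, no proper $R_2$-step is followed by a proper $R_1$-step. So $P_m\setminus\{0\}$ validates $\mathsf E_l(L)$. Likewise, $P_m\setminus\{m+1\}$ validates $\mathsf E_r(L)$.

Let $\varphi\in\Lambda$, and suppose $\varphi^\flat$ has modal depth at most $m$. Then $\varphi^\flat$ is valid at all points other than $0$, since these form a generated subframe. It is valid at $0$ because $m+1$ lies more than $m$ steps away. Thus any finite subset of $\Lambda$ is valid in $P_m$ for large $m$.

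However, $P_m$ does not validate $\Lambda$. The formula
$$\theta_m=(\Box_1\Box_2p\to\Box_2\Box_1p)\ \lor\ \Box_2\Box_1^{m-2}(\Box_2\Box_1q\to\Box_1\Box_2q)$$
belongs to $\mathsf E_l(L)$ by its first disjunct and to $\mathsf E_r(L)$ by its second. Make $p$ false only at $2$, and $q$ false only at $m+1$. Then the first implication fails at $0$ and the second fails at $m-1$. So $\theta_m$ fails at $0$. ∎

Part 3 of Theorem 1.2 follows from Propositions 3.7, 4.4 and 4.5. Since $P_2$ validates $\mathsf E(L)$, a single formula distinguishes the two cases.

**Corollary 4.6.** *For $L\in\{\mathsf D,\mathsf T\}$, the formula $\theta_2$ is valid in all exact products of two countable $L$-frames iff NCPF holds.*

## 5 More factors and other logics

### 5.1 Decidability in dimension at least four

**Lemma 5.1.** *Suitable filters $\mathcal F_1,\dots,\mathcal F_d$ on $\kappa$ that are pairwise exact form an exact tuple.*

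*Proof.* Let $P\subseteq\kappa^d$ be large. Call a partial map $a$ from $\{1,\dots,d\}$ to $\kappa$ *good* if the section of $P$ at $a$ is large for the remaining filters. For total $a$, this means $a\in P$.

The empty map is good. If $a$ is good and $i\notin\operatorname{dom}a$, then
$$D^i_a=\{\beta\mid a\cup\{(i,\beta)\}\text{ is good}\}$$
belongs to $\mathcal F_i$. Indeed, it is an intersection of members of $\mathcal F_i$, one for each ordering of the other remaining indices.

Let $C^i_\alpha$ consist of those $\beta>\alpha$ that lie in $D^i_a$ for all such $a$ with values at most $\alpha$. There are fewer than $\kappa$ such maps, so $C^i_\alpha\in\mathcal F_i$.

Apply Lemma 3.3 to each pair of filters and intersect the results. We obtain sets $A_i\in\mathcal F_i$, with $A_i\subseteq D^i_\emptyset$, such that
$$\alpha\in C^i_\beta\ \text{ or }\ \beta\in C^j_\alpha\qquad\text{whenever }i\ne j,\ \alpha\in A_i,\ \beta\in A_j .$$
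Let $\vec\alpha\in\prod_iA_i$. Its entries are distinct, and $\alpha_i<\alpha_j$ implies $\alpha_j\in C^j_{\alpha_i}$. If we assign the entries in increasing order, the partial map therefore stays good at each step. So $\vec\alpha\in P$. ∎

We use the theorem of Hirsch, Hodkinson and Kurucz [12] that every normal trimodal logic between the Kripke products $\mathsf K^3$ and $\mathsf{S5}^3$ is undecidable. In particular, $\mathsf D^3$ and $\mathsf T^3$ are undecidable.

**Theorem 5.2.** *Let $L\in\{\mathsf D,\mathsf T\}$ and $d\geq4$. The logic of exact full products of $d$ countable $L$-frames is decidable under CH and undecidable under NCPF.*

*Proof.* Under CH, Lemmas 2.1, 3.5 and 5.1 give an exact $d$-tuple of free filters on $\omega$. By Lemmas 4.1–4.3, a formula $\varphi$ is in the logic iff $\varphi^\flat$ is in the $d$-fold fusion of $L$. That fusion is decidable.

Assume NCPF. For a trimodal formula $\psi$ and $I=\{i_1<i_2<i_3\}\subseteq\{1,\dots,d\}$, obtain $\psi_I$ by replacing each $\Box_r$ with $\Box_{i_r}$. Use disjoint sets of variables for different $I$, and let $\psi^*=\bigvee_I\psi_I$. We show that $\psi\in L^3$ iff $\psi^*$ is in the logic.

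Let $\psi\in L^3$, and take an exact product of $d$ countable $L$-frames. By Proposition 3.6, there is an $I$ that indexes three Kripke factors. With respect to their modalities, the product is a disjoint union of Kripke products. So it validates $\psi_I$, and hence $\psi^*$.

Let $\psi\notin L^3$. Apply the Löwenheim–Skolem theorem to a countermodel, viewed as a three-sorted structure. This shows that $\psi$ is refutable in a product of three countable Kripke $L$-frames. Unravelling the factors, we refute it at the root of $\mathcal Y^3$, where $\mathcal Y$ is the tree from Proposition 4.4.

In $\mathcal Y^d$, interpret the variables of each $\psi_I$ by pulling this valuation back along the projection to the coordinates in $I$. Then all disjuncts of $\psi^*$ fail at the root. The product $\mathcal Y^d$ is countable, and it is exact by Lemma 3.2(1). ∎

### 5.2 Independence without a bound on size

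The neighborhood frames for $\mathsf{DAlt}$ are those in which every $\tau(x)$ is an ultrafilter. Its Kripke frames are those whose relation is a total function.

**Theorem 5.3.** *Under CH, $\mathsf{DAlt}\times_e\mathsf{DAlt}=\mathsf E(\mathsf{DAlt})$. If NCPF holds and there is no measurable cardinal, then $\mathsf{DAlt}\times_e\mathsf{DAlt}=\mathsf E(\mathsf{DAlt})+(\mathsf{com})$. Hence the statement $(\mathsf{com})\in\mathsf{DAlt}\times_e\mathsf{DAlt}$ is independent of ZFC.*

*Proof.* By the Sahlqvist theorem and unravelling, every formula outside $\mathsf{DAlt}\otimes\mathsf{DAlt}$ is refutable at the root of $T^{\mathsf D}_{2,1}$. If $\mathcal F$ is a free ultrafilter on $\omega$, then $\mathcal X^{\mathsf D}_1(\mathcal F)$ validates $\mathsf{DAlt}$. So the first claim follows as in Section 4.3, using Lemmas 2.1 and 3.5.

Without measurable cardinals, every non-principal ultrafilter is countably incomplete, and so has a free image on $\omega$. Under NCPF, Lemmas 3.2(2) and 3.5 then exclude exact pairs of non-principal ultrafilters. Thus in an exact product of two $\mathsf{DAlt}$-frames, one factor, say the second, is given by a function $y\mapsto y^+$. At $(x,y)$, both $\Box_1\Box_2p$ and $\Box_2\Box_1p$ say that $p$ holds at $(x',y^+)$ for $\tau_1(x)$-almost all $x'$. So $(\mathsf{com})$ is valid.

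Conversely, $\mathsf{DAlt}\otimes\mathsf{DAlt}+(\mathsf{com})$ is complete for frames given by two commuting functions $a,b$. For each point $w$ of such a frame, $(m,n)\mapsto a^mb^n(w)$ is a bounded morphism from the square of $\omega$ with the successor function. This square is exact, which proves the second claim.

Finally, $(\mathsf{com})$ fails in $T^{\mathsf D}_{2,1}$, so the two logics differ. The second hypothesis is consistent: take a model of NCPF and cut it at its first inaccessible cardinal, if there is one. ∎

### 5.3 Topological products and common knowledge

Part 1 of Theorem 1.2 does not extend to $\mathsf{S4}$.

**Example 5.4.** Every exact product of two topological spaces validates
$$\Box_2\Box_1p\to\Box_1(\Box_1\Box_2p\to\Box_2\Box_1p).$$
Let $P$ be the value of $p$, and suppose $\Box_2\Box_1p$ holds at $(x,y)$. Put $O=\{x'\mid(x',y)\vDash\Box_2p\}$. The set $P\cup((X\setminus O)\times Y)$ is large at $(x,y)$, so it contains an open rectangle $A\times B$ around that point. If $a\in A$ and $(a,y)\vDash\Box_1\Box_2p$, then $(A\cap\operatorname{Int}O)\times B\subseteq P$ is a neighborhood of $(a,y)$. By $(\mathsf{mix})$, we get $(a,y)\vDash\Box_2\Box_1p$.

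The formula is not in $\mathsf{S4}\otimes\mathsf{S4}\otimes\mathsf{S4}+(\mathsf{mix})+(\mathsf{cmix})$. Take the reflexive frame on five points whose proper edges are $wR_1u$, $wR_1u'$, $vR_1z$, $uR_2v$ and $u'R_2z$. The relations $R_1$, $R_2$ and $R_1\circ R_2\cup R_2\circ R_1$ are preorders. If $p$ is false only at $z$, the formula fails at $w$.

We therefore consider another way for $\Box_1$ and $\Box_2$ to determine $\Box$:
$$(\mathsf{ind})=\Box(p\to\Box_1p\land\Box_2p)\to(p\to\Box p).$$
A set is *separately open* if all its horizontal and vertical sections are open. A full topological product validates $(\mathsf{ind})$ iff every separately open set is open. For one direction, let $p$ denote a separately open set. For the other, note that $p\land\Box(p\to\Box_1p\land\Box_2p)$ always defines a separately open set.

Put $\mathsf{S4}^C=\mathsf{S4}\otimes\mathsf{S4}\otimes\mathsf{S4}+(\mathsf{mix})+(\mathsf{ind})$, and write $E\varphi$ for $\Box_1\varphi\land\Box_2\varphi$. By $(\mathsf{mix})$, reflexivity and transitivity, this logic contains $\Box p\to E(p\land\Box p)$. By reflexivity and $(\mathsf{ind})$, it is closed under the rule that infers $\varphi\to\Box\psi$ from $\varphi\to E(\psi\land\varphi)$.

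So $\mathsf{S4}^C$ is the usual two-agent logic of common knowledge. By [11], it is complete for finite frames in which $R_1,R_2$ are preorders and $\Box$ is interpreted by $(R_1\cup R_2)^*$.

Van Benthem and Sarenac [4] used topological products to separate fixed-point common knowledge from the interior in the product topology. The next theorem shows that identifying the two produces no further laws.

**Theorem 5.5.** *$\mathsf{S4}^C$ is the logic of the full products of two topological spaces in which every separately open set is open. Tychonoff spaces of cardinality $\aleph_1$ suffice. Countable Tychonoff spaces suffice iff NCPF fails.*

*Proof.* Soundness follows from the remarks above. Let $(\mathcal F,\mathcal G)$ be an exact pair of suitable filters on $\kappa$. Let $\mathcal S_k(\mathcal F)$ be the space on $X_k$ whose open sets are those that are neighborhoods, in $\mathcal X^{\mathsf D}_k(\mathcal F)$, of each of their points. This is a variant of the familiar Arhangel'skii–Franklin topology on finite sequences.

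Complements of points are open. If $O$ is open and $s\in O$, let $O_s$ be the set of extensions $t$ of $s$ such that the whole path from $s$ to $t$ lies in $O$. This set is open. It is also closed, since a node outside it has no child in it except possibly $s$. So the space is $T_1$ and zero-dimensional, hence Tychonoff.

**Claim.** *In $\mathcal S_k(\mathcal F)\times\mathcal S_k(\mathcal G)$, every separately open set $P$ is open.*

For $\delta<\kappa$, consider the pairs $(s,t)\in P$ that contain no ordinal above $\delta$. Let $A_\delta$ consist of those $\alpha>\delta$ such that $(s\cdot(\alpha,j),t)\in P$ for all these pairs and all $j<k$. There are fewer than $\kappa$ such pairs, so $A_\delta\in\mathcal F$. Define $B_\delta\in\mathcal G$ symmetrically, and take $A,B$ satisfying $(*)$. Note that $A\cap B=\emptyset$.

Let $(s_0,t_0)\in P$, and let $\alpha_0$ bound its ordinals. Let $U$ consist of the sequences
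$$s_0\cdot(\alpha_1,j_1)\cdots(\alpha_m,j_m)\qquad(m\ge0)$$
with $\alpha_r\in A\cap A_{\alpha_{r-1}}$ for $1\le r\le m$. Define $V$ in the same way from $t_0$, $B$ and the sets $B_\delta$, using the same $\alpha_0$. Both sets are open.

Any $(s,t)\in U\times V$ arises from $(s_0,t_0)$ by adding its new letters in increasing order of their ordinals, which are distinct. We check that each step stays in $P$. By symmetry, suppose the next letter is a letter $(\alpha,j)$ of $s$. Let $\delta$ be the ordinal added last, or $\alpha_0$ at the first step.

- If $\delta$ came from $t$, then $\delta\in B$, $\alpha\in A$ and $\delta<\alpha$. So $\alpha\in A_\delta$ by $(*)$.
- Otherwise $\alpha\in A_\delta$ by the definition of $U$.

The current pair has no ordinal above $\delta$, so the next pair is in $P$. Hence $U\times V\subseteq P$, which proves the claim.

Now let $\varphi\notin\mathsf{S4}^C$ be refutable at a point $w_0$ of a finite frame as above. As in Lemma 4.1, take a bounded morphism $h$ from some $T^{\mathsf D}_{2,k}$ to $(W,R_1,R_2)$ with $h(\varepsilon)=w_0$. Put $f=h\circ g$.

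By Lemma 4.3, the preimages under $f$ of $R_1$-upsets are horizontally open, and the images of horizontally open sets are $R_1$-upsets. The same holds vertically for $R_2$. By the claim, the open sets of the product are exactly those open in both directions. The upsets of $(R_1\cup R_2)^*$ are exactly the common upsets of $R_1$ and $R_2$.

Thus $f$ is continuous and open for all three topologies. It is therefore a bounded morphism, and $\varphi$ is refutable at $(\varepsilon,\varepsilon)$. Lemmas 3.4 and 3.5 supply the filters for $\kappa=\omega_1$ and, if NCPF fails, for $\kappa=\omega$.

Finally, assume NCPF. By [2], on the product of any two non-discrete Tychonoff spaces of countable pseudocharacter there is a discontinuous separately continuous real function. Such a function yields a separately open set that is not open. Countable Tychonoff spaces have countable pseudocharacter. So if the product of two of them validates $(\mathsf{ind})$, one factor is discrete and $(\mathsf{com})$ is valid. But $(\mathsf{com})\notin\mathsf{S4}^C$, as the frame in Example 5.4 shows. ∎

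## 6 Conclusion

For $\mathsf D$ and $\mathsf T$, turning $(\mathsf{mix})$ into an equivalence adds no laws for $\Box_1$ and $\Box_2$. Frames of size $\aleph_1$ always witness this, and countable frames do so exactly when NCPF fails.

Two questions remain open. One is whether the logic of exact products of three countable $\mathsf D$-frames is decidable under NCPF. The other is to axiomatize the exact products of topological spaces, which by Example 5.4 requires new axioms.
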